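\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Error bounds in fractional neuronal models]{Short proofs of the error bounds for estimation in fractional neuronal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the two-step estimation procedure of Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari for a fractional neuronal model with a latent input. We derive their convergence rates for the fractional order and the leak coefficient from one averaging identity, without Mittag--Leffler functions. The same few lines give the exact leading term of each error. Their bound for the reconstructed input comes from one estimate on the increments of the potential and differentiation under the integral sign. Both published statements need a correction: the rates cannot hold for all sampling times in $(0,1]$, and the reconstruction converges to the input plus a leak term. We prove the corrected statements with the original hypotheses and right-hand sides, show by counterexamples that the corrections are necessary, and give a reconstruction that converges to the input itself.
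\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

Leaky integrate-and-fire models describe the membrane potential of a neuron by a linear relaxation equation with a random input \cite{Burkitt}. A fractional time derivative gives the potential a memory. This has been used to explain spike-time adaptation \cite{Teka} and has been combined with correlated inputs \cite{Pirozzi}. Recently, Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari \cite{ILPCV} studied inference for
$$
D^\alpha V_t=AV_t+\eta(t),\qquad V_0=1,
$$
where $V$ is observed and the input $\eta$ is hidden and H\"older continuous of order $H\in(\alpha,1)$. They build estimators $\hat\alpha$ and $\hat A$ from two early observations $V_h$ and $V_{2h}$, and then a reconstruction $\hat\eta$ of the input. Their two main results \cite[Theorems 2.3 and 2.4]{ILPCV} are the rates
\begin{equation}\label{eq:rates}
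|\hat\alpha-\alpha|\le Ch^\alpha,\qquad |\hat A-A|\le Ch^\alpha|\log h|,
\end{equation}
with a random constant $C$, and a bound for $\sup_{1\le t\le T}|\hat\eta(t)-\eta(t)|$ by a multiple of
\begin{equation}\label{eq:ET}
\mathcal E_T=\max(1,C^\eta_T)\,T^{H-\alpha}\log T\,|\hat\alpha-\alpha|+|\hat A-A|.
\end{equation}
Here $C_T^\eta$ is the $H$-H\"older constant of $\eta$ on $[0,T]$.

Reading a fractional order from small-time data is an established idea in inverse problems, going back to Hatano, Nakagawa, Wang and Yamamoto \cite{HNWY}. Semenov and Vasylyeva \cite{SV}, following earlier work cited there, obtain limit formulas for the order from the integral form of the Caputo derivative. Our averaging identity is a rescaled form of their formula (3.3). Ashurov and Yamamoto \cite{AY} prove a small-time expansion with remainder $O(t^{2\alpha})$ by Mittag--Leffler estimates, and Tokmagambetov \cite{Tok} studies a logarithmic ratio of two late observations. Lipschitz dependence of Mittag--Leffler functions on their order is studied in \cite{DNNT}. For the two results above, the only proofs we know of are those in \cite{ILPCV}.

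Our aim is to simplify both. The original proof of \eqref{eq:rates} starts from the explicit solution, bounds a deterministic and a random remainder, and splits $\hat A-A$ into three terms. We use instead that the normalized increment of $V$ is an average of $V+\eta/A$, and that after taking logarithms both errors can be read off from this average. The original proof of the second result uses derivatives of two-parameter Mittag--Leffler functions, an auxiliary operator and a four-term decomposition, with time-uniform estimates that are asserted there without proof. We bound the increments of the whole potential once and apply the mean value theorem in the parameters. From \cite{ILPCV} we keep the use of Marchaud's formula and the observation that the forced part of $V$ is as regular as $\eta$.

Neither theorem of \cite{ILPCV} is true exactly as printed, and we make two corrections. First, \eqref{eq:rates} is stated there for all $h\le1$, although it is derived only for small $h$ and can fail otherwise. We prove it for small $h$, and on every interval $(0,\tau]$, $\tau<1$, on which it can hold. Second, $\hat\eta$ does not converge to $\eta$, because a leak term is lost in its derivation. For each $T>1$ and small $h$ we prove the bound \eqref{eq:ET} with this term restored. We also prove it with $\eta$ itself as the target, for a corrected reconstruction.

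Section \ref{sec:theory} contains the setting, the two theorems and their proofs. Section \ref{sec:examples}, which the proofs do not use, gives the counterexamples. Section \ref{sec:conclusions} concludes.

\section{Theoretical approach}\label{sec:theory}

Let $\alpha\in(0,1)$ and $A<0$. The model of \cite{ILPCV} is
\begin{equation}\label{eq:model}
\begin{aligned}
D^\alpha V_t&=AV_t+\eta(t), & V_0&=1,\\
d\eta(t)&=\Theta(b-\eta(t))\,dt+\sigma\,dG_t,\qquad & \eta(0)&=0,
\end{aligned}
\end{equation}
where $G$ has stationary increments. All our arguments are pathwise, and about the input they use only $\eta(0)=0$ and H\"older continuity on compact intervals. Since $V$ need not be differentiable, the Caputo derivative of order $\beta\in(0,1)$ is taken in its usual regularized form
\begin{equation}\label{eq:caputo}
D^\beta f(t)=\frac1{\Gamma(1-\beta)}\frac{d}{dt}\int_0^t\frac{f(t-s)-f(0)}{s^{\beta}}\,ds .
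\end{equation}
The first line of \eqref{eq:model} means that $V$ is the continuous solution of
\begin{equation}\label{eq:volterra}
V_t=1+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\bigl(AV_s+\eta(s)\bigr)\,ds,
\end{equation}
see \cite[Chapter 6]{Diethelm}. We write $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(1+\beta k)$ and recall from \cite[Chapter 4]{Diethelm} that $D^\beta E_\beta(Bt^\beta)=BE_\beta(Bt^\beta)$.

\begin{definition}[\cite{ILPCV}]\label{def:est}
For a sampling time $h>0$, let
$$
\hat\alpha=\log_2\frac{1-V_{2h}}{1-V_h}
$$
if $V_h<1$ and $V_{2h}<1$, and let $\hat\alpha=0$ otherwise. Further, let
$$
\hat A=\Gamma(1+\hat\alpha)h^{-\hat\alpha}(V_h-1),\qquad
\hat\eta(t)=D^{\hat\alpha}\bigl[V_t-E_{\hat\alpha}(\hat At^{\hat\alpha})\bigr].
$$
\end{definition}

\begin{remark}\label{rmk:leak}
Put $m(t)=E_\alpha(At^\alpha)$ and $\tilde V_t=V_t-m(t)$. The definition of $\hat\eta$ is based in \cite{ILPCV} on the identity $D^\alpha\tilde V=\eta$. However, \eqref{eq:model} gives
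\begin{equation}\label{eq:leak}
D^\alpha\tilde V_t=D^\alpha V_t-Am(t)=\eta(t)+A\tilde V_t .
\end{equation}
The expression estimated in \cite[(2.15)]{ILPCV} is therefore $\hat\eta-\eta-A\tilde V$.
\end{remark}

The first theorem gives the rates \eqref{eq:rates} together with their exact constants. As usual, $f\sim g$ means that $f/g\to1$.

\begin{thm}\label{thm:rates}
Let the paths of $\eta$ be almost surely $H$-H\"older for some $H\in(\alpha,1)$, and put
$$
c=c(\alpha,A)=\frac{A\,(2^\alpha-1)\,\Gamma(1+\alpha)}{\Gamma(1+2\alpha)\log2}<0 .
$$
Then almost surely, as $h\downarrow0$,
\begin{equation}\label{eq:sharp}
\hat\alpha-\alpha\sim c\,h^\alpha,\qquad \hat A-A\sim Ac\,h^\alpha|\log h| .
\end{equation}
In particular, both estimators are strongly consistent, and \eqref{eq:rates} holds for $0<h\le h_0(\omega)$ with $C$ depending only on $\alpha$ and $A$. With a random $C$, each bound in \eqref{eq:rates} holds on $(0,\tau]$, $\tau<1$, if and only if the corresponding estimator is bounded there. For the first bound, $\tau=1$ is allowed.
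\end{thm}

\begin{proof}
Let $Q(h)=\Gamma(1+\alpha)(V_h-1)/(Ah^\alpha)$. Substituting $s=hu$ in \eqref{eq:volterra} gives
\begin{equation}\label{eq:average}
Q(h)-1=\int_0^1\Bigl(V_{hu}-1+\frac{\eta(hu)}{A}\Bigr)\,\alpha(1-u)^{\alpha-1}\,du .
\end{equation}
By continuity the right-hand side tends to $0$. Thus $Q(h)\to1$, that is, $V_s-1\sim As^\alpha/\Gamma(1+\alpha)$ as $s\downarrow0$. Inserting this and $\eta(s)=O(s^H)=o(s^\alpha)$ back into \eqref{eq:average}, we get
$$
\log Q(h)\sim Q(h)-1\sim\frac{Ah^\alpha}{\Gamma(\alpha)}\int_0^1u^\alpha(1-u)^{\alpha-1}\,du
=\frac{A\,\Gamma(1+\alpha)}{\Gamma(1+2\alpha)}\,h^\alpha .
$$
For small $h$ we have $Q(h),Q(2h)>0$, so that $V_h,V_{2h}<1$. Definition \ref{def:est} now yields, in turn,
\begin{align*}
\hat\alpha-\alpha&=\frac{\log Q(2h)-\log Q(h)}{\log2}\sim c\,h^\alpha,\\
\log\frac{\hat A}{A}&=(\hat\alpha-\alpha)|\log h|+\log Q(h)+\log\frac{\Gamma(1+\hat\alpha)}{\Gamma(1+\alpha)}\sim c\,h^\alpha|\log h|,
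\end{align*}
since the last two summands are $O(h^\alpha)$. As $e^x-1\sim x$ at $0$, this proves \eqref{eq:sharp}. The assertions on $(0,\tau]$ follow because the rate functions are continuous and positive on $[h_0,\tau]$.
\end{proof}

For the second theorem we recall three classical formulas. Variation of constants \cite[Chapter 7]{Diethelm} gives
\begin{equation}\label{eq:duhamel}
\tilde V_t=\frac1A\int_0^t m'(r)\,\eta(t-r)\,dr .
\end{equation}
For $\beta\in(0,1)$, $B<0$ and $t\ge0$, the relaxation function is a mixture of exponentials:
\begin{equation}\label{eq:mixture}
E_\beta(Bt^\beta)=\int_{\mathbb R}\exp(-te^y)\,p_{\beta,B}(y)\,dy,\qquad
p_{\beta,B}(y)=\frac{(2\pi)^{-1}\sin\pi\beta}{\cosh(\beta y-\log|B|)+\cos\pi\beta}.
\end{equation}
This is \cite[(2.12)--(2.13)]{Mainardi} at time $|B|^{1/\beta}t$, with $r=|B|^{-1/\beta}e^y$. It shows that $m$ is convex, is smooth on $(0,\infty)$, and decreases from $1$ to $0$. Finally, let $f$ be continuous on $[0,\infty)$ and locally $H$-H\"older on $(0,\infty)$, and extend it by $f(0)$ to negative times. Then Marchaud's formula \cite[\S13]{SKM} holds:\footnote{If $F$ is a primitive of $f-f(0)$, integration by parts turns the integral in \eqref{eq:caputo} into $\beta\int_0^\infty(F(t)-F(t-s))s^{-1-\beta}ds$. Since $\beta<H$, this may be differentiated in $t$ under the integral sign.}
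\begin{equation}\label{eq:marchaud}
D^\beta f(t)=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{f(t)-f(t-s)}{s^{1+\beta}}\,ds,\qquad t>0,\quad 0<\beta<H .
\end{equation}

From now on, $\lesssim$ hides a deterministic constant that depends only on $\alpha$, $A$ and $H$. We work on the rectangle
$$
U=\bigl[\tfrac\alpha2,\tfrac{\alpha+H}2\bigr]\times\bigl[2A,\tfrac A2\bigr],
$$
which by Theorem \ref{thm:rates} contains $(\hat\alpha,\hat A)$ for small $h$.

\begin{thm}\label{thm:noise}
Let $\eta$ be as in Theorem \ref{thm:rates}, let $T>1$, and let $(\hat\alpha,\hat A)$ be any point of $U$. Put
$$
R_T=\max(1,C_T^\eta)\,T^{H-\min(\alpha,\hat\alpha)}(1+\log T)\,|\hat\alpha-\alpha| .
$$
Then, for $1\le t\le T$,
\begin{align}
|\hat\eta(t)-\eta(t)-A\tilde V_t|&\lesssim R_T+|\hat A-A|,\label{eq:old}\\
|D^{\hat\alpha}V_t-\hat AV_t-\eta(t)|&\lesssim R_T+|V_t|\,|\hat A-A| .\label{eq:new}
\end{align}
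In particular, for the estimators of Definition \ref{def:est} and all $0<h\le h_1(\omega,T)$,
\begin{equation}\label{eq:printed}
\sup_{1\le t\le T}|\hat\eta(t)-\eta(t)-A\tilde V_t|\lesssim\mathcal E_T .
\end{equation}
\end{thm}

\begin{proof}
Extend $V$, $\tilde V$, $m$ and $\eta$ to negative times by their values at $0$. On $(-\infty,T]$, the increments of $\eta$ over a lag $s>0$ are at most $C_T^\eta\min(s,T)^H$ in modulus. By \eqref{eq:duhamel} and $\int_0^\infty|m'|=1$, so are those of $A\tilde V$. For $t\ge1$, convexity of $m$ on $[0,t]$ gives $|m(t)-m(t-s)|\le\min(s/t,1)\le\min(s,T)^H$. Hence, with $K=1+C_T^\eta/|A|$,
$$
|V_t-V_{t-s}|\le K\min(s,T)^H,\qquad 1\le t\le T,\quad s>0 .
$$
We may therefore differentiate \eqref{eq:marchaud}, with $f=V$, under the integral sign with respect to $\beta\in[\frac\alpha2,\frac{\alpha+H}2]$. Substituting $s=Tu$, we obtain
$$
|\partial_\beta D^\beta V_t|\lesssim K\int_0^\infty\frac{\min(s,T)^H(1+|\log s|)}{s^{1+\beta}}\,ds\lesssim KT^{H-\beta}(1+\log T).
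$$
By the mean value theorem, $|D^{\hat\alpha}V_t-D^\alpha V_t|\lesssim R_T$. Since $\eta=D^\alpha V-AV$, this proves \eqref{eq:new}.

Next, \eqref{eq:leak} and \eqref{eq:mixture} give
$$
\hat\eta(t)-\eta(t)-A\tilde V_t=D^{\hat\alpha}V_t-D^\alpha V_t+\int_{\mathbb R}\exp(-te^y)\bigl(Ap_{\alpha,A}(y)-\hat Ap_{\hat\alpha,\hat A}(y)\bigr)\,dy .
$$
For $(\beta,B)\in U$, the number $\cos\pi\beta$ stays away from $-1$. So the denominator of $p_{\beta,B}(y)$ is $\gtrsim e^{\beta|y|}$, while its gradient in $(\beta,B)$ is $\lesssim(1+|y|)e^{\beta|y|}$. The gradient of $Bp_{\beta,B}(y)$ is thus $\lesssim(1+|y|)e^{-\alpha|y|/2}$, which is integrable. By the mean value theorem the last integral is $\lesssim|\hat\alpha-\alpha|+|\hat A-A|$ in modulus, and \eqref{eq:old} follows.

Finally, \eqref{eq:sharp} shows that $T^{|\hat\alpha-\alpha|}\to1$ and $|\hat\alpha-\alpha|=o(|\hat A-A|)$ as $h\downarrow0$. Hence $R_T\le2\mathcal E_T$ for small $h$, which gives \eqref{eq:printed}.
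\end{proof}

\begin{remark}\label{rmk:corrected}
By \eqref{eq:new}, the plug-in formula $D^{\hat\alpha}V-\hat AV$ converges to the input itself. The factor $|V_t|$ in its error can be removed without further data. Put
$$
\bar A=\hat A\bigl(1-c(\hat\alpha,\hat A)\,h^{\hat\alpha}|\log h|\bigr),\qquad \bar\eta=D^{\hat\alpha}V-\bar AV .
$$
From \eqref{eq:sharp} we get $h^{\hat\alpha}\sim h^\alpha$, and then $\bar A-A=o(|\hat A-A|)$. Applying \eqref{eq:new} at the point $(\hat\alpha,\bar A)$ gives, for each fixed $T>1$ and all sufficiently small $h$,
$$
\sup_{1\le t\le T}|\bar\eta(t)-\eta(t)|\lesssim\mathcal E_T .
$$
This is the inequality of \cite[Theorem 2.4]{ILPCV} with $\bar\eta$ in place of $\hat\eta$.
\end{remark}

\section{Illustrations}\label{sec:examples}

We now show, within the model \eqref{eq:model}, that the differences between our statements and those of \cite{ILPCV} cannot be avoided. Section \ref{sec:ex1} concerns Theorem \ref{thm:rates}, and Section \ref{sec:ex2} concerns Theorem \ref{thm:noise}.

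\subsection{Estimation}\label{sec:ex1}
Take $\Theta>0$ and any noise $G$ with $H$-H\"older paths. The input is the sum of $b(1-e^{-\Theta t})$ and a process that does not depend on $b$. Since $m'/A>0$, formula \eqref{eq:duhamel} shows that $V_1$ is an affine function of $b$ with a positive deterministic slope. Hence $\mathbb P(V_1>1)\to1$ as $b\to\infty$.

On the event $\{V_1>1\}$, the potential first drops below $1$, because $Q(h)\to1$, and then returns to $1$ at a first time $r\in(0,1)$. As $h\uparrow r/2$ we have $1-V_{2h}\to0$ and $1-V_h\to1-V_{r/2}>0$, so $\hat\alpha\to-\infty$. Moreover, at $h=1$ we have $\hat A=V_1-1>0>A$, although $h^\alpha|\log h|=0$. On this event, therefore, neither bound in \eqref{eq:rates} holds on all of $(0,1]$ with a finite constant.

\subsection{Reconstruction}\label{sec:ex2}
Fix $T>1$ and let $h\downarrow0$. Then $\mathcal E_T\to0$, while $\hat\eta-\eta\to A\tilde V$ uniformly on $[1,T]$ by \eqref{eq:printed}. The term $A\tilde V$ can thus be left out of \eqref{eq:printed} only if $\tilde V$ vanishes on $[1,T]$. In that case \eqref{eq:leak} and \eqref{eq:marchaud} give
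$$
\eta(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{\tilde V_s}{(t-s)^{1+\alpha}}\,ds,\qquad 1<t<T,
$$
so that $\eta$, and hence $\sigma G$, is smooth on $(1,T)$. If $\sigma\ne0$ and $G$ is a fractional Brownian motion with Hurst index above $H$, this has probability zero. The inequality of \cite[Theorem 2.4]{ILPCV} then fails almost surely for all small $h$.

The threshold $h_1$ must also be allowed to depend on $T$. Take $\Theta=0$, $\sigma=1$ and $G_t=t$, so that $\eta(t)=t$ and $C_T^\eta=T^{1-H}$. By \eqref{eq:duhamel}, $\tilde V_t'=(m(t)-1)/A\to1/|A|$ as $t\to\infty$. For $0<\beta<H$ it follows that
$$
D^\beta\tilde V_T=\frac{1}{\Gamma(1-\beta)}\int_0^T\frac{\tilde V_s'}{(T-s)^{\beta}}\,ds\sim\frac{T^{1-\beta}}{|A|\,\Gamma(2-\beta)},\qquad T\to\infty,
$$
while $D^\beta m(T)$ stays bounded by \eqref{eq:marchaud}. Fix $h$ so small that $(\hat\alpha,\hat A)\in U$ and $\hat\alpha<\alpha$, which is possible since $c<0$. The left-hand side of \eqref{eq:old} at $t=T$ then has exact order $T^{1-\hat\alpha}$, whereas $\mathcal E_T=O(T^{1-\alpha}\log T)$. So a bound valid for all $T$ at once needs the exponent $H-\min(\alpha,\hat\alpha)$ that appears in $R_T$.

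\section{Conclusions}\label{sec:conclusions}

The rates for $\hat\alpha$ and $\hat A$ follow from two uses of the averaging identity \eqref{eq:average}. The argument needs only that $\eta$ is continuous and $\eta(s)=o(s^\alpha)$. It also shows that the rates of \cite{ILPCV} are attained and that the leading errors are deterministic. This answers, to first order, the question about exact asymptotics of these two estimators raised in \cite[Section 4]{ILPCV}.

The reconstruction bound follows from the mean value theorem, applied to two integrals in which the parameters appear explicitly. The original reconstruction recovers $\eta+A\tilde V$, so inference on $(b,\Theta,\sigma)$ should be based on one of the reconstructions in Remark \ref{rmk:corrected}. The effect of discretizing $D^{\hat\alpha}$ and the case $H\le\alpha$ are not treated here.

\end{document}
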